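# SEPARATION OF ORACLE COSTS IN THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the consistent multiple-sets split feasibility problem (MSSFP) in Hilbert spaces when each family of sets is accessible only through the product, or the average, of its projections. Calls of these two mappings and multiplications by the linear operator are counted separately, and other arithmetic is not counted. Relative accuracy $1/K$ in the root-mean-square distance costs, in order of magnitude, $nK^{2n/(n+2)}$ calls of a product of $n$ projections, $K$ calls of an average, and $K$ multiplications. Given a bound for the operator norm, one deterministic method attains all three counts at once, with an extra factor $\log^2(2K)$ for a product of exactly two projections. In infinite-dimensional spaces no randomized method can lower the order of any one count, even when the other operations are free. A restarted form of the method needs no norm bound and converges strongly.

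**Key words:** Multiple-sets split feasibility problem, product of projections, oracle complexity, variational inequality.

**AMS Mathematics classification:** 47J25, 65K05, 90C25, 90C60.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, with $p,r\ge2$, the MSSFP asks for

$$x\in\bigcap_{i=1}^pC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

Its solution set $\Gamma$ is always supposed nonempty. We measure infeasibility by $\Delta_1(x)$ and $\Delta_2(Ax)$, where

$$\Delta_1(x)^2=\frac1p\sum_{i=1}^pd(x,C_i)^2,\qquad \Delta_2(y)^2=\frac1r\sum_{j=1}^rd(y,Q_j)^2 .$$

The model goes back to Censor and Elfving [4] and to Censor *et al* [5], who applied a projected gradient method to a weighted sum of squared distances. Xu [22] gave variants of Krasnosel'skii-Mann type. Buong [3] considered

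$$x^{k+1}=P_1\big(I-sA^*(I-P_2)A\big)x^k, \tag{1.2}$$

where $P_1$ is the product $P_{C_p}\cdots P_{C_1}$ or an average of the $P_{C_i}$, and $P_2$ is formed likewise from the $Q_j$. We take all averages with equal weights. There are four cases:

- (c1) both mappings are products;
- (c2) both are averages;
- (c3) $P_1$ is a product and $P_2$ is an average;
- (c4) $P_1$ is an average and $P_2$ is a product.

In all four, Anh [1] studied the weak convergence of

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_k\big[P_1-\tau_kA^*(I-P_2)A\big]x^k, \tag{1.3}$$

with a self-adaptive step size in the manner of López *et al* [15], and the strong convergence of a steepest-descent modification. The motivation in [1] is to save operations, in particular multiplications by $A^*$, and products are recommended over averages. No operation counts are proved there. This raises two questions. How many calls of $P_1$, of $P_2$, and of $A,A^*$ does (1.1) require? Does a slow mapping for one family raise the other two counts?

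For averages, $I-P_1$ and $I-P_2$ are gradients. Nesterov's method [18] then reaches relative accuracy $1/K$ in $O(K)$ steps, and Nemirovsky [17] showed that this many multiplications are already needed for linear equations. For products, the gradient structure is lost. Reich and Zalas [20] proved that $k$ cyclic sweeps give infeasibility $o(k^{-1/4})$ for convex sets and $o(k^{-1/2})$ for subspaces. The $O(1/k)$ residual bound for Halpern's iteration [14], applied to a relaxation of the mapping in (1.3), gives $O(\max\{p,r\}K^2)$ for all three counts. The sliding methods of Lan and Ouyang [10, 11] and of Borodich and Kovalev [2] separate the costs of several oracles. They treat a non-gradient term as a general Lipschitz monotone operator, which leaves the order $K^2$ for a product.

In this paper we answer both questions, up to a logarithmic factor for products of two projections. Say that a product of $n$ projections has *length* $n$, and that an average has length $1$. Put

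$$\mathcal N_1(K)=K,\qquad \mathcal N_n(K)=nK^{2n/(n+2)}\quad(n\ge2).$$

Let $\mathcal N_n^+=\mathcal N_n$ for $n\ne2$, and $\mathcal N_2^+(K)=K\log^2(2K)$. Suppose that $\|A\|\le L$ with $L$ known, that $d(x^0,\Gamma)\le R$, and that $P_1,P_2$ have lengths $n_1,n_2$. For any $K_1,K_2\ge1$, our method finds $x$ with

$$\Delta_1(x)\le R/K_1,\qquad \Delta_2(Ax)\le LR/K_2, \tag{1.4}$$

using

$$O(\mathcal N^+_{n_1}(K_1))\text{ calls of }P_1,\quad O(\mathcal N^+_{n_2}(K_2))\text{ calls of }P_2,\quad O(K_2)\text{ calls of }A,A^*. \tag{1.5}$$

The constants are absolute. In infinite dimension, and for $K_1,K_2$ above an absolute constant, each count (with $\mathcal N$ in place of $\mathcal N^+$) is necessary for randomized methods, even if the other two operations are free.

These counts cannot be reached by accelerating (1.2) or (1.3). When $P_2$ is a product, any method that uses $A^*(I-P_2)A$ as a unit needs, in the worst case, of order $\mathcal N_{r+1}(K_2)$ calls of it. This exceeds both of the last two counts in (1.5).

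The main step is an inequality for one product of projections driven by an *arbitrary* input sequence (Theorem 3.1). It allows each family to be processed at its own pace. We build on several earlier ideas:

- The convolution inequalities are of Zames-Falb type [25, 12].
- Power-law memory was used by Yarotsky [24] to accelerate stochastic gradient descent on quadratics.
- For averages, Theorem 3.1 is a form of optimistic online-to-batch conversion [8].
- The coupling adapts primal-dual extrapolation [6], communication sliding [9] and reflected steps [16].
- The lower bounds use the circulant configurations of lines in [13, 19], and a reduction to Krylov spaces as in [17, 7].

Section 2 contains the lemmas. Section 3 gives the method, the upper and lower bounds, and strong convergence. Section 4 compares the four cases on an example, and Section 5 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants, and $\mathrm i$ is the imaginary unit.

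**Definition 2.1** A *family* consists of closed convex sets $Q_1,\dots,Q_r$, $r\ge2$, in a real Hilbert space, with intersection $Q\neq\emptyset$. Its *oracle* $P$ is either $P_{Q_r}\cdots P_{Q_1}$, of length $n=r$, or $r^{-1}\sum_iP_{Q_i}$, of length $n=1$. Its *infeasibility* is
$$\Delta(y)=\Big(r^{-1}\sum_id(y,Q_i)^2\Big)^{1/2}.$$

The function $\Delta$ is convex and 1-Lipschitz.

**Lemma 2.1** (cf. [20]) *If $z\in Q$ and $g=y-Py$, then*
$$\|g\|^2\le2\langle g,y-z\rangle,\qquad \Delta(y)^2\le2n\langle g,y-z\rangle .$$

*Proof.* For an average, $\|g\|^2\le\Delta(y)^2\le\langle g,y-z\rangle$. For a product, let $y_0=y$ and $y_i=P_{Q_i}y_{i-1}$. Firm nonexpansiveness gives
$$\sum_i\|y_i-y_{i-1}\|^2\le\|y-z\|^2-\|Py-z\|^2=2\langle g,y-z\rangle-\|g\|^2 .$$
Moreover, $d(y,Q_j)^2\le\|y-y_j\|^2\le n\sum_i\|y_i-y_{i-1}\|^2$ for every $j$. □

**Lemma 2.2** [21, Theorem 6.2] *Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with a finite limit at $0+$. If $\operatorname{Im}f\ge0$ in the upper half-plane, then $(-1)^{j-1}f^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge1$.*

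**Lemma 2.3** [23] *Let $F$ be $\eta$-strongly monotone and $\tilde L$-Lipschitz, and let $0<\mu<2\eta/\tilde L^2$. Then $I-\mu F$ is $(1-\tau)$-Lipschitz, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\tilde L^2)}\in(0,1]$.*

The next lemma supplies the coefficients of our method.

**Lemma 2.4** *Let $n\ge1$ and $N\ge2$ be integers, $\nu=\min\{1,2/n\}$ and $\varrho=1-1/N$. There are functions*
$$\varphi(\zeta)=1-\sum_{j\ge1}c_j\zeta^j,\qquad \psi(\zeta)=\sum_{j\ge1}\psi_j\zeta^j$$
*with real coefficients, holomorphic in the unit disc and continuous on its closure, such that:*

*(a) $c_j\ge0$ and $\sum_jc_j\le1$.*

*(b) For $|\zeta|=1$, $\zeta\ne\pm1$, the angle $\theta=|\arg\varphi(\zeta)|$ lies in $(0,\pi/n)$, and*
$$\frac{|\varphi|}2(\cos\theta+\sin\theta\cot n\theta)+\operatorname{Re}\psi\ge\frac1{32}\operatorname{Re}(1-\zeta). \tag{2.1}$$

*(c) $\varphi_*:=\varphi(\varrho)\le CN^{-\nu}$, and $|\psi(\zeta)|\le M\varphi_*N|1-\zeta|$ for $|\zeta|=\varrho$. Here $M=C$ if $n\ne2$, and $M=(2+\log N)^2$ if $n=2$.*

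*Proof.* For $n=1$, take $\varphi=1-\zeta$ and $\psi=0$.

*Case $n\ge3$.* With $\varepsilon=N^{-1/4}$ and principal branches, put
$$\xi=32(1-\zeta)^{1/4},\qquad \chi=\frac{\xi+\varepsilon}{\xi+1},\qquad \sigma=\xi+\frac{\varepsilon}{\xi+\varepsilon},$$
$$\varphi=\Big(\frac{\chi}{\chi(0)}\Big)^{4\nu},\qquad \psi=8\varphi\cdot\Big(\frac1\sigma-\frac1{\sigma(0)}\Big),$$
where $\chi(0)$ and $\sigma(0)$ are the values at $\zeta=0$. On the closed disc both summands of $\sigma$ lie in the sector $|\arg|\le\pi/8$. Hence so does $\sigma$, and $\sigma\ne0$.

If $1-\zeta$ is in the upper half-plane, then $0<\arg\chi<\arg\xi<\pi/4$. Lemma 2.2 therefore applies to $\varphi$ as a function of $1-\zeta$. Together with $\varphi(1)\ge0$, it gives (a).

For (b), by conjugation we may assume $\beta:=\arg\xi\in(0,\pi/8)$. Then $n\theta=8\arg\chi\in(0,\pi)$. We claim that
$$\cot n\theta\ge-2/|\sigma|. \tag{2.2}$$
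This is clear if $n\theta\le\pi/2$. Otherwise $\beta>\arg\chi>\pi/16$, so $8\sin\beta>1$. Also $\arg(\xi+1)<\beta-\pi/16\le\beta/2$, which forces $|\xi|<1$. Therefore
$$\pi-n\theta\ge8\big[\beta-\arg(\xi+\varepsilon)+\arg(\xi+1)\big]\ge8\sin\beta\Big[\frac{\varepsilon}{|\xi+\varepsilon|}+\frac{|\xi|}{|\xi+1|}\Big]\ge\frac{|\sigma|}2,$$
and (2.2) follows from $\cot n\theta\ge-1/(\pi-n\theta)$.

Next, $|\arg(\varphi/\sigma)|\le\pi/3+\pi/8$ and $\cos(11\pi/24)>1/8$. Hence $\operatorname{Re}(8\varphi/\sigma)\ge|\varphi|/|\sigma|$, which compensates the cotangent term in (2.1). Since $\sigma(0)\ge32$, the left side of (2.1) is at least $\frac14\operatorname{Re}\varphi\ge\frac18|\varphi|$. Finally, $\chi(0)\le1$ and
$$|\chi|\ge\frac{|\xi|}{|\xi|+1}\ge\frac{32}{33}\Big(\frac{|1-\zeta|}2\Big)^{1/4}.$$
Thus $|\varphi|\ge|1-\zeta|/4$, which proves (b).

For $|\zeta|=\varrho$ we have $N|1-\zeta|\ge1$ and $32\varepsilon\le|\xi|\le39$. It follows that
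$$c|1-\zeta|^\nu\le|\varphi|\le C|1-\zeta|^\nu,\qquad \frac1{|\sigma|}\le\frac{C|\xi|}\varepsilon\le C(N|1-\zeta|)^{1/4}.$$
As $\nu+1/4\le1$, this gives (c).

*Case $n=2$.* Put $\varepsilon=1/(2+\log N)$, $\delta=\varepsilon^2$, and
$$\varphi=(1-\zeta)^{1-\varepsilon},\qquad Z=\frac{1+\zeta+\delta(1-\zeta)}{1-\zeta+\delta(1+\zeta)},\qquad\psi=\frac{\varphi\,(Z-1)}4 .$$
Property (a) follows from the binomial series. Property (c) follows from $N^\varepsilon\le e$ and from $|Z|\le1/\delta$ on the disc.

For (b), write $\zeta=-e^{-2\mathrm it}$ with $0<t<\pi/2$, and let $T=\tan t$. Then $\theta=(1-\varepsilon)t$, $\varphi=(2\cos t)^{1-\varepsilon}e^{-\mathrm i\theta}$, and $Z=X+\mathrm iY$ with
$$X=\frac{\delta(1+T^2)}{1+\delta^2T^2},\qquad Y=\frac{(1-\delta^2)T}{1+\delta^2T^2}.$$
The left side of (2.1) equals
$$\tfrac14|\varphi|\big[\cos\theta+\sin\theta\,(X\cot\theta+Y+2\cot2\theta)\big].$$
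We have $\cot^2\theta\ge\delta$ and, by convexity of the tangent, $(1-\delta^2)T\ge\tan\theta$. Hence $X\cot\theta+Y\ge\tan\theta\ge-2\cot2\theta$. The expression is thus at least $\frac14|\varphi|\cos\theta\ge\frac14\cos^2t=\frac18\operatorname{Re}(1-\zeta)$. □

Below we write $\varphi_0=1$, $\varphi_j=-c_j$ for $j\ge1$, and $\psi_0=0$.

**Lemma 2.5** *Let $P$ have length $n$, and let $\varphi,\psi$ be as in Lemma 2.4. Let $y^0,\dots,y^J$ be arbitrary points, $g^k=y^k-Py^k$, and $z\in Q$. Then*
$$\sum_{0\le j\le k\le J}\big\langle g^k,\varphi_{k-j}(y^j-z)+\psi_{k-j}g^j\big\rangle\ge\frac1{64}\Big(\|g^0\|^2+\sum_{k=1}^J\|g^k-g^{k-1}\|^2\Big). \tag{2.3}$$

*Proof.* First let $P$ be a product of $n\ge1$ projections. Put $y_i^k=P_{Q_i}\cdots P_{Q_1}y^k$ and $s_i^k=y^k-y_i^k$, so that $s_0^k=0$ and $s_n^k=g^k$. The vector $s_i^k-s_{i-1}^k$ is an outer normal to $Q_i$ at $y_i^k$. By (a), the sum $\sum_{j\le k}\varphi_{k-j}(y_i^j-z)$ equals $y_i^k$ minus a convex combination of points of $Q_i$. Its inner product with that normal is therefore nonnegative. Summing over $i$ and $k$, we get
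$$\sum_{j\le k}\varphi_{k-j}\langle g^k,y^j-z\rangle\ge\sum_{i=1}^n\sum_{j\le k}\varphi_{k-j}\langle s_i^k-s_{i-1}^k,s_i^j\rangle .$$

Complexify the space and set $a_i(\zeta)=\|\sum_ks_i^k\zeta^k\|$. By Parseval's identity and the Cauchy-Schwarz inequality, the left side of (2.3) is at least the mean over the unit circle of
$$|\varphi|\Big(\cos\theta\sum_{i=1}^na_i^2-\sum_{i=2}^na_ia_{i-1}\Big)+a_n^2\operatorname{Re}\psi .$$
Since $0<\theta<\pi/n$, for $2\le i\le n$ we have
$$a_ia_{i-1}\le\frac{\sin(i-1)\theta}{2\sin i\theta}\,a_i^2+\frac{\sin i\theta}{2\sin(i-1)\theta}\,a_{i-1}^2 .$$
After this substitution the coefficients of $a_1^2,\dots,a_{n-1}^2$ vanish, and the coefficient of $a_n^2$ is the left side of (2.1). Now $\operatorname{Re}(1-\zeta)=|1-\zeta|^2/2$, so Parseval's identity yields (2.3).

For an average, $\psi=0$. Apply the case $n=1$ to each projection and average the results, using the convexity of the right side of (2.3). □

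The last two lemmas serve for the lower bounds.

**Lemma 2.6** *Let $0<\nu\le1$, let $N\ge1$ be an integer, and put $\Omega(t)=\frac1{12}(2\cos t)^{1+\nu}e^{\mathrm i(1-\nu)t}$. There are $\kappa\in(0,1)$ with $1-\kappa\ge N^{-1-\nu}/26$, finitely many $t_a\in[-\pi/2,\pi/2]$, and weights $\rho_a\ge0$ with sum $1$, such that the numbers $\lambda_a=\kappa(1-\Omega(t_a))$ satisfy*
$$\sum_a\rho_a|q(\lambda_a)|^2\ge e^{-2}$$
*for every polynomial $q$ of degree at most $N$ with $q(1)=1$.*

*Proof.* Let $\zeta_0=N/(N+1)$ and
$$\lambda(\zeta)=\kappa\Big(1+\frac{(1-\zeta)^{1+\nu}}{12\zeta}\Big),\qquad \frac1\kappa=1+\frac1{12N(N+1)^\nu}.$$
Then $\kappa$ satisfies the stated bound, $\lambda(\zeta_0)=1$, and $\lambda(-e^{-2\mathrm it})=\kappa(1-\Omega(t))$.

The function $\zeta^Nq(\lambda(\zeta))$ is holomorphic in the disc and continuous on its closure. By subharmonicity, the integral of $|q(\lambda)|^2$ against the Poisson measure at $\zeta_0$ is at least $\zeta_0^{2N}\ge e^{-2}$. Only the moments $\lambda^j\bar\lambda^k$ with $j,k\le N$ matter. Carathéodory's theorem therefore replaces this measure by a finitely supported one. □

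**Lemma 2.7** *Let $E$ be a Euclidean space, $G:E\to E$ a linear map, $z\in E$, and $B$ a nonnegative quadratic form. Suppose that $B(q(G)z)\ge\gamma$ for all real polynomials $q$ of degree at most $N+1$ with $q(0)=1$.*

*Let $D=20(N+1)\dim E$. Extend $G$ and $B$ by direct sums to $E\otimes\mathbb R^D$, put $\tilde z=z\otimes e_1$, and let $U$ be a uniformly random orthogonal map of this space. A randomized method is told $UG\tilde z$ and makes at most $N$ queries $x$, each answered by $U^*x$ and $UGU^*x$. Then its output $\bar x$ satisfies $B(U^*\bar x-\tilde z)\ge\gamma/2$ with probability at least $9/10$.*

*Proof.* Fix the random choices of the method. We may assume that it makes exactly $N$ queries $x_1,\dots,x_N$, and we put $x_{N+1}=\bar x$. Let
$$S_0=\operatorname{span}\{G\tilde z\},\qquad S_k=S_{k-1}+\operatorname{span}\{U^*x_k,GU^*x_k\}.$$
Each piece of information is a value of $U$ or $U^*$ at a vector determined by the earlier pieces. So, given the information available when $x_k$ is chosen, $U$ is uniform among the orthogonal maps with the known restriction to $S_{k-1}$.

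The component of $U^*x_k$ in $S_{k-1}^\perp$ is therefore a multiple of a uniform unit vector of that subspace. Give this unit vector an independent chi-distributed length, and add an independent standard Gaussian vector of $S_{k-1}$. In this way we obtain independent standard Gaussian vectors $\xi_k$ with $U^*x_k\in S_{k-1}+\mathbb R\xi_k$.

Let $W\subset\mathbb R^D$ be the smallest subspace with $\xi_1,\dots,\xi_{N+1}\in E\otimes W$. Its law is rotation invariant and $\dim W\le D/20$. By Markov's inequality, $\|P_{W^\perp}e_1\|^2\ge1/2$ with probability at least $9/10$.

By induction,
$$S_k\subset\operatorname{span}\{Gz,\dots,G^{k+1}z\}\otimes e_1+E\otimes W.$$
Hence $\tilde z-U^*\bar x\in q(G)z\otimes e_1+E\otimes W$ for an admissible $q$. The projection $I\otimes P_{W^\perp}$ does not increase $B$, so $B(U^*\bar x-\tilde z)\ge\gamma\|P_{W^\perp}e_1\|^2$. □

## 3. Main Results

We begin with one family. The inputs $v^k$ below are arbitrary. In the application they carry the influence of all the other constraints.

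**Theorem 3.1** *Let $n\ge1$ and $K\ge1$. There are an integer $N\le C\mathcal N_n^+(K)$, weights $\omega_0,\dots,\omega_{N-1}\in(0,1/K]$ with sum $1$, and a rule with the following property. For any family with an oracle $P$ of length $n$, the rule receives points $v^0,\dots,v^{N-1}$ in turn. It answers each $v^k$ with a vector $h^k$ after one call of $P$. With $h^{-1}=0$, for every input sequence and every $z\in Q$,*
$$\sum_{k<N}\Big(\langle h^k,v^k-z\rangle-\frac12\|h^k-h^{k-1}\|^2\Big)\ge\frac{K^2}4\,\Delta\Big(\sum_{k<N}\omega_kv^k\Big)^2. \tag{3.1}$$

*Proof.* Take $N\ge2K$, to be fixed at the end, and $\varphi,\psi$ from Lemma 2.4.

*Step 1: weights.* Write $1/\varphi=\sum_j\gamma_j\zeta^j$, so that $\gamma_j\ge0$, and let $\gamma_j=0$ for $j<0$. Put
$$W_k=\sum_{j=0}^k\gamma_j,\qquad w_k=\sum_{j=0}^kW_j,\qquad b_k=k+1 .$$
Then $\sum_{j\le k}\varphi_{k-j}w_j=b_k$.

Fix $k$. The sums $V_i=\gamma_i+\dots+\gamma_{i+k}$ satisfy $V_i\le W_k$ for $i\le0$, and $V_i=\sum_jc_jV_{i-j}$ for $i\ge1$. So $V_i\le W_k$ for all $i$, and consequently
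$$\varrho^kW_k\le\frac1{\varphi_*}\le\frac{W_k}{1-\varrho^{k+1}}.$$
We have $\varrho^{N-1}\ge1/e$ and $1-\varrho^j\ge\min\{j,N\}/(2N)$. Thus, for $0\le k<N$,
$$W_k\ge\frac{b_k}{2N\varphi_*},\qquad \frac{b_k^2}{4N\varphi_*}\le w_k\le\frac{3b_k}{\varphi_*}. \tag{3.2}$$

*Step 2: the rule.* With $\vartheta=1/(1024N\varphi_*)$, compute
$$
\begin{aligned}
(w_k+b_k)y^k&=2b_kv^k+\sum_{j=1}^kw_{k-j}\big(c_jy^{k-j}-\psi_jg^{k-j}\big),\\
g^k&=y^k-Py^k,\qquad h^k=2\vartheta b_kg^k .
\end{aligned}\tag{3.3}
$$
The first line is equivalent to
$$2b_k(v^k-z)=b_k(y^k-z)+\sum_{j\le k}w_j\big[\varphi_{k-j}(y^j-z)+\psi_{k-j}g^j\big].$$
Apply Lemma 2.5 to $y^i,\dots,y^{N-1}$, multiply by $W_i$, and sum over $0\le i<N$. The term with indices $j\le k$ receives the weight $w_j$. Hence
$$2\sum_kb_k\langle g^k,v^k-z\rangle\ge S+\frac{S'}{64},$$
where
$$S=\sum_kb_k\langle g^k,y^k-z\rangle,\qquad S'=\sum_kW_k\|g^k\|^2+\sum_{k\ge1}w_{k-1}\|g^k-g^{k-1}\|^2 .$$
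Since $h^k-h^{k-1}=2\vartheta[g^k+b_{k-1}(g^k-g^{k-1})]$, with $b_{-1}=0$, the bounds (3.2) give
$$\frac12\sum_k\|h^k-h^{k-1}\|^2\le16\vartheta^2N\varphi_*S'=\frac{\vartheta S'}{64}.$$
So the left side of (3.1) is at least $\vartheta S$.

*Step 3: averaging.* Let $a_k=N-k$ and
$$\Sigma=2\sum_ka_kb_k=\frac{N(N+1)(N+2)}3,\qquad \omega_k=\frac{2a_kb_k}\Sigma\le\frac3{2N}\le\frac1K .$$
Multiply the first line of (3.3) by $a_k/\Sigma$ and sum. This gives $\sum_k\omega_kv^k=\bar y+\bar g$, where
$$\bar y=\frac1\Sigma\sum_km_ky^k,\qquad m_k=a_kb_k+w_k\Big(a_k-\sum_jc_j(a_k-j)_+\Big),$$
$$\bar g=\frac1\Sigma\sum_k\psi'_{N-1-k}w_kg^k,\qquad \sum_i\psi_i'\zeta^i:=\frac{\psi(\zeta)}{(1-\zeta)^2}.$$

The identity $\sum_{j\le k}\varphi_{k-j}w_j=b_k$ shows that $\sum_km_k=\Sigma$. The bracket in $m_k$ equals
$$\Big(1-\sum_jc_j\Big)a_k+\sum_jc_j\min\{j,a_k\},$$
which lies between $0$ and $2N\varphi_*$. Hence $0\le m_k\le7Nb_k$. Convexity and Lemma 2.1 now give $\Delta(\bar y)^2\le42nS/N^2$.

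By Parseval's identity on $|\zeta|=\varrho$ and Lemma 2.4(c),
$$\sum_{i<N}(\psi_i')^2\le\frac{e^2(M\varphi_*N)^2}{1-\varrho^2}\le8M^2\varphi_*^2N^3 .$$
By (3.2) and Lemma 2.1, $\sum_kw_k^2\|g^k\|^2\le18NS/\varphi_*^2$. Thus $\|\bar g\|^2\le CM^2S/N^2$. Since $\Delta$ is 1-Lipschitz and $\varphi_*\le CN^{-\nu}$, we conclude that
$$\vartheta S\ge\frac{c\,N^{1+\nu}}{n+M^2}\,\Delta\Big(\sum_k\omega_kv^k\Big)^2 .$$
The coefficient is at least $K^2/4$ when $N=\lceil C\mathcal N_n^+(K)\rceil$ with $C$ large enough. □

We now couple several families. It is no harder to treat the problem

$$\text{find }x\in H\text{ with }\Delta_l(A_lx)=0,\quad l=1,\dots,m, \tag{3.4}$$

where $A_l:H\to H_l$ is bounded and linear, and the $l$-th family, in $H_l$, has an oracle $P_l$ of length $n_l$. We again write $\Gamma\ne\emptyset$ for the solution set. Problem (1.1) is the case $m=2$, $A_1=I$, $A_2=A$.

**The method.** Choose a starting point $x^0$, an anchor $a\in H$, and $\beta\ge0$. Choose also $K_l\ge1$, $L_l>0$, and weights $\alpha_l>0$ with sum $1$. In the formulas below, $A_l$ and the sets of the $l$-th family have been divided by $L_l$. We omit the index $l$ when a single family is concerned.

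For each family, take the weights $\omega_k$ of Theorem 3.1 and cut $[0,1)$ into consecutive intervals of these lengths, called *steps*. Group the steps, greedily from the left, into *rounds* of lengths $\ell_1,\dots,\ell_J\le1/K$. Two consecutive rounds have total length above $1/K$, so $J\le2K+1$. The intervals of the common refinement of the rounds of all families are called *cells*.

We construct, from left to right, a function $x(t)\in H$ that is constant on cells. For each family we also construct a function $v(t)$ equal to $v^k$ on the $k$-th step. Let $\bar x_j,\bar v_j$ be their means over round $j$, with $\bar x_0=x^0$ and $\bar v_0=Ax^0$. Put $\tau_j=K\ell_j\le1$, $e_j=A\bar x_j-\bar v_j$ and $\lambda_0=0$.

*Exchange.* At the start of round $j$, set
$$\hat\lambda_j=\lambda_{j-1}+\frac{\tau_j}2e_{j-1},\qquad \hat x_j=\bar x_{j-1}-\tau_jA^*\hat\lambda_j,\qquad \hat v_j=\bar v_{j-1}+\tau_j\hat\lambda_j. \tag{3.5}$$
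At its end, set $\lambda_j=\lambda_{j-1}+\frac{\tau_j}2e_j$.

*Steps.* Start with $u^0=Ax^0$. If step $k$ lies in round $j$, define
$$v^k=u^k-h^{k-1}-\frac{\omega_k}{\ell_j}(v^k-\hat v_j),\qquad u^{k+1}=v^k+h^{k-1}-h^k, \tag{3.6}$$
where $h^k$ is the answer of rule (3.3) to $v^k$.

*Cells.* On a cell of length $\ell$, define the value $x$ by
$$x=x^--\ell\Big[\beta(x-a)+\sum_{l=1}^m\frac{\alpha_l}{\ell_{l,j(l)}}\big(x-\hat x_{l,j(l)}\big)\Big]. \tag{3.7}$$
Here $x^-$ is the preceding value, initially $x^0$, and $j(l)$ is the round of family $l$ that contains the cell.

Solving (3.6) and (3.7) requires only division by a scalar. The output is $\bar x=\int_0^1x(t)\,dt$.

Call the run *valid* if, for each family,
$$
\begin{aligned}
\|A(\bar x_j-\bar x_{j-1})\|&\le\|\bar x_j-\bar x_{j-1}\| &&(1\le j\le J),\\
\|A^*(y-Ax^0)\|&\le\|y-Ax^0\| &&(y=u^N\text{ and }y=\bar v_J).
\end{aligned}\tag{3.8}
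$$
Every run is valid if the original operators satisfy $\|A_l\|\le L_l$.

**Theorem 3.2** *For each $l$, the method makes at most $C\mathcal N^+_{n_l}(K_l)$ calls of $P_l$ and at most $9K_l$ multiplications by $A_l$ or $A_l^*$, including the tests (3.8). If the run is valid, in particular if $\|A_l\|\le L_l$ for all $l$, then, in terms of the original data, every $z\in\Gamma$ satisfies*
$$\beta\langle\bar x-a,\bar x-z\rangle+\frac18\sum_{l=1}^m\alpha_l\frac{K_l^2}{L_l^2}\,\Delta_l(A_l\bar x)^2\le2\|x^0-z\|^2. \tag{3.9}$$

*Proof.* A family needs $A\bar x_0,\dots,A\bar x_J$ and $J+2$ multiplications by $A^*$. The total is $2J+3\le9K$. The calls of $P$ are counted in Theorem 3.1.

For (3.9), we use the scaled data and put $R=\|x^0-z\|$. Take the inner product of (3.7) with $x-z$, and use
$$\langle x^--x,x-z\rangle\le\tfrac12\|x^--z\|^2-\tfrac12\|x-z\|^2.$$
Sum over the cells. Then apply Jensen's inequality on $[0,1)$ to the anchor term, and on each round to the other terms. This gives
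$$\beta\langle\bar x-a,\bar x-z\rangle+\sum_l\alpha_lX_l\le\frac{R^2}2,\qquad X:=\sum_j\langle\bar x_j-\hat x_j,\bar x_j-z\rangle. \tag{3.10}$$

Fix a family. For $y\in\{u^N,\bar v_J\}$ and $s=y-Ax^0$, validity gives
$$\tfrac12\|Ax^0-Az\|^2-\tfrac12\|y-Az\|^2=\langle A^*s,z-x^0\rangle-\tfrac12\|s\|^2\le\frac{R^2}2. \tag{3.11}$$
By (3.6), we have $u^k-u^{k+1}=h^k+\frac{\omega_k}{\ell_j}(v^k-\hat v_j)$ and $v^k-u^{k+1}=h^k-h^{k-1}$. Moreover,
$$\langle u^k-u^{k+1},v^k-Az\rangle\le\tfrac12\|u^k-Az\|^2-\tfrac12\|u^{k+1}-Az\|^2+\tfrac12\|v^k-u^{k+1}\|^2 .$$
Sum over $k$, and use (3.1), (3.11) and Jensen's inequality on each round. With $\bar v=\sum_k\omega_kv^k$, we obtain
$$\frac{K^2}4\Delta(\bar v)^2+Y\le\frac{R^2}2,\qquad Y:=\sum_j\langle\bar v_j-\hat v_j,\bar v_j-Az\rangle. \tag{3.12}$$

It remains to bound $X+Y$ from below. Let $E_j=\frac12\|\bar x_j-z\|^2+\frac12\|\bar v_j-Az\|^2$. By (3.5), the $j$-th term of $X+Y$ equals
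$$E_j-E_{j-1}+\tfrac12\|\bar x_j-\bar x_{j-1}\|^2+\tfrac12\|\bar v_j-\bar v_{j-1}\|^2+\tau_j\langle\hat\lambda_j,e_j\rangle .$$
Direct expansion gives
$$\tau_j\langle\hat\lambda_j,e_j\rangle=\|\lambda_j\|^2-\|\lambda_{j-1}\|^2+\frac{\tau_j^2}4\big(\|e_{j-1}\|^2-\|e_j-e_{j-1}\|^2\big).$$
By (3.8),
$$\|e_j-e_{j-1}\|^2\le2\|\bar x_j-\bar x_{j-1}\|^2+2\|\bar v_j-\bar v_{j-1}\|^2.$$
Since $\tau_j\le1$, it follows that $X+Y\ge E_J-E_0+\|\lambda_J\|^2$. Here $E_0-E_J\le R^2$ by (3.11), and $\lambda_J=\frac K2(A\bar x-\bar v)$. Combining this with (3.12), we get
$$X\ge\frac{K^2}4\big(\Delta(\bar v)^2+\|A\bar x-\bar v\|^2\big)-\frac32R^2\ge\frac{K^2}8\Delta(A\bar x)^2-\frac32R^2 .$$
Substitution into (3.10) proves (3.9). □

For the MSSFP, take $\beta=0$, $\alpha_1=\alpha_2=1/2$, $L_1=1$ and $L_2=L$, and run the method with $6K_1$ and $6K_2$. Then (3.9) gives (1.4) at the cost (1.5).

For the lower bounds it suffices to consider one family, since the sets of every other family can be taken to be the whole space. Methods are assumed measurable. Their cost is the maximum over instances and random choices.

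**Theorem 3.3** *There are absolute constants $c,K_0>0$ with the following property. Consider (3.4) with $m=1$ in infinite-dimensional separable Hilbert spaces. Fix the number $r\ge2$ of sets and the type of the oracle $P$, of length $n$, and let $K\ge K_0$. Suppose that, on every instance with $\|A\|\le L$ and $d(x^0,\Gamma)\le R$, a randomized method returns $x$ with $\Delta(Ax)\le LR/K$ with probability at least $1/2$. Then:*

*(i) it needs at least $c\,\mathcal N_n(K)$ calls of $P$, even if it knows that $A=LI$;*

*(ii) it needs at least $cK$ multiplications by $A$ or $A^*$, even if it knows the sets;*

*(iii) if $P$ is a product and the method learns only $A^*(I-P)Ax$ and $\|(I-P)Ax\|$ at its queries $x$, it needs at least $c\,\mathcal N_{r+1}(K)$ queries.*

*All three statements hold already for affine sets.*

*Proof.* Normalize $L=R=1$ and $x^0=0$. Suppose that at most $N$ calls of the kind in question are made, and use Lemma 2.6 with $N+1$ in place of $N$.

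In each case we give $E,G,B$ and a unit vector $z$ satisfying the hypothesis of Lemma 2.7 with some $\gamma$. We also give an instance, with solution $U\tilde z$, whose oracle is simulated by the queries of that lemma and for which $\Delta(Ax)^2=B(U^*x-\tilde z)$. Success with probability $1/2$ then forces
$$\gamma\le2/K^2. \tag{3.13}$$
The instances are finite-dimensional. They embed in infinite dimension by leaving the additional coordinates unconstrained.

*(i) Products.* Let $\nu=2/n$, and let $\Pi$ be the convex hull of the $n$-th roots of unity. We first show that $(1-\Omega(t))^{1/n}\in\Pi$. For $n=2$ this holds because $\Omega\in[0,1/3]$. For $n\ge3$, write
$$1-(1-\Omega)^{1/n}=\frac1n\int_0^1\Omega(1-u\Omega)^{1/n-1}\,du .$$
We have $|\Omega|\le\frac13\cos t$ and
$$|\arg(1-u\Omega)|\le\tfrac32|\operatorname{Im}\Omega|\le\tfrac\pi4(1-\nu)\cos t\le(1-\nu)\big(\tfrac\pi2-|t|\big).$$
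So $1-(1-\Omega)^{1/n}$ lies in the sector $|\arg|\le\pi/2-\pi/n$ and has modulus at most $1/(2n)$. The triangles with vertices $0,1,e^{\pm2\pi\mathrm i/n}$ have angle $\pi/2-\pi/n$ at $1$, and altitude $\sin(2\pi/n)>1/(2n)$ from $1$. Hence $(1-\Omega)^{1/n}$ lies in one of them.

Put $s=\min\{1/2,\,n(1-\kappa)/20\}$ and $\kappa'=(1-2s\sin^2(\pi/n))^n$. Then $\kappa'\ge1-2\pi^2s/n\ge\kappa$. Since $0\in\Pi$, for each $a$ there is a convex representation
$$(\kappa/\kappa')^{1/n}(1-\Omega(t_a))^{1/n}=\sum_{k=0}^{n-1}\mu_ke^{2\pi\mathrm ik/n}.$$
Define unit vectors in $\mathbb C^n\otimes\mathbb C^3$ by
$$f_j^a=\big(\sqrt{\mu_k}\,e^{-2\pi\mathrm ijk/n}\big)_k\otimes\Big(\sqrt{1-s},\ \sqrt s\cos\frac{2\pi j}n,\ \sqrt s\sin\frac{2\pi j}n\Big).$$
With inner products linear in the first argument,
$$f_n^a=f_0^a,\qquad\prod_{j=1}^n\langle f_{j-1}^a,f_j^a\rangle=\lambda_a,\qquad d(f_0^a,\mathbb Cf_j^a)^2\ge2s\sin^2\frac{\pi j}n .$$
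The last bound has mean $s$ over $j=1,\dots,n$.

Let $E$ be the direct sum of these spaces over $a$, regarded as a real space. Put
$$V_j=\bigoplus_a\mathbb Cf_j^a,\qquad z=\bigoplus_a\sqrt{\rho_a}\,f_0^a,$$
$$G=I-P_{V_n}\cdots P_{V_1},\qquad B(y)=\frac1n\sum_jd(y,V_j)^2 .$$
Since $Gf_0^a=(1-\lambda_a)f_0^a$, Lemma 2.6 allows $\gamma=s/e^2$. The instance is $A=I$ and $Q_j=U(\tilde z+V_j\otimes\mathbb R^D)$, for which $x-Px=UG(U^*x-\tilde z)$.

If $K\ge6$, then (3.13) excludes $s=1/2$ and gives $(N+1)^{1+2/n}\ge cnK^2$. As $n^{n/(n+2)}\ge cn$, we obtain $N\ge c\,\mathcal N_n(K)$ for $K\ge K_0$.

*(i) Averages.* Take $\nu=1$, so that $\lambda_a\in[0,\kappa]$. In $\mathbb C^2$, the projections onto the lines spanned by $(\sqrt{\lambda_a},\sqrt{1-\lambda_a}\,e^{2\pi\mathrm ij/r})$, $1\le j\le r$, have mean $\operatorname{diag}(\lambda_a,1-\lambda_a)$. Form $V_j$ and $Q_j$ from these lines as above, and let $A=I$. Put
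$$z=\bigoplus_a\sqrt{\rho_a}\,(1,0),\qquad G=I-\frac1r\sum_jP_{V_j},\qquad B(y)=\langle Gy,y\rangle.$$
Then we can take $\gamma=(1-\kappa)/e^2\ge c/(N+1)^2$, and (3.13) gives $N\ge cK$.

*(ii)* Again take $\nu=1$, and put
$$G=\bigoplus_a\sqrt{1-\lambda_a}\,\operatorname{diag}(1,-1),\qquad z=\bigoplus_a\sqrt{\rho_a/2}\,(1,1),\qquad B(y)=\|Gy\|^2 .$$
Replacing $q$ by its even part does not increase $B(q(G)z)$. At $\sqrt{1-\lambda}$, the even part is a polynomial in $\lambda$ with value $1$ at $\lambda=1$. So again we can take $\gamma=(1-\kappa)/e^2$. The instance $A=UGU^*$, $Q_j=\{UG\tilde z\}$ gives $N\ge cK$.

*(iii)* Use the subspaces and the vector $z$ constructed for products, with $n=r+1$. Put
$$G=P_{V_{r+1}}(I-P_{V_r}\cdots P_{V_1})P_{V_{r+1}},\qquad B(y)=\frac1r\sum_{j=1}^rd(P_{V_{r+1}}y,V_j)^2 .$$
We still have $Gf_0^a=(1-\lambda_a)f_0^a$, so $\gamma=s/e^2$ is allowed. Take $A=U(P_{V_{r+1}}\otimes I)U^*$ and $Q_j=U(\tilde z+V_j\otimes\mathbb R^D)$ for $j\le r$. Then $A^*(I-P)Ax=UG(U^*x-\tilde z)$, while $\|(I-P)Ax\|$ is a function of $U^*x$. Now (3.13) gives $N\ge c\,\mathcal N_{r+1}(K)$. □

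Finally, we remove the need for norm bounds and select the same solution as the steepest-descent method of [1].

**Theorem 3.4** *Let $\Gamma\neq\emptyset$ in (3.4), and let $F,\mu,\tau$ be as in Lemma 2.3. Choose any $x^0\in H$, any $L_l>0$, and numbers $K_{l,s}\ge1$ with $K_{l,s+1}\ge2K_{l,s}$. At stage $s\ge1$, run the method from $x^{s-1}$ with parameters $K_{l,s}$, $a=(I-\mu F)x^{s-1}$ and $\beta=4/\tau$. If (3.8) fails for a family $l$, double $L_l$ and repeat the stage. Otherwise let $x^s$ be the output.*

*Then only finitely many runs are discarded, and $x^s$ converges strongly to the unique solution of*
$$z_*\in\Gamma:\quad\langle Fz_*,z_*-z\rangle\le0\quad\forall z\in\Gamma. \tag{3.14}$$
*Moreover, $\Delta_l(A_lx^s)=o(1/K_{l,s})$ for each $l$. Apart from the discarded runs, the first $s$ stages use at most $C\mathcal N^+_{n_l}(K_{l,s})$ calls of $P_l$, at most $18K_{l,s}$ multiplications by $A_l$ or $A_l^*$, and $s$ evaluations of $F$.*

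*Proof.* A test for family $l$ cannot fail once $L_l\ge\|A_l\|$. So finitely many runs are discarded, and each $L_l$ is eventually constant. The counts follow from Theorem 3.2 by summing geometric series.

Let $D_s=\|x^s-z_*\|^2$ and $V_s=\sum_l\alpha_lK_{l,s}^2L_l^{-2}\Delta_l(A_lx^s)^2$, with the values of $L_l$ accepted at stage $s$. By Lemma 2.3,
$$\langle x^s-a,x^s-z_*\rangle\ge D_s-\frac{1-\tau}2(D_s+D_{s-1})+\mu\langle Fz_*,x^s-z_*\rangle .$$
Together with (3.9), this gives
$$(1+\tau)D_s+\frac\tau{16}V_s\le D_{s-1}+2\mu\langle Fz_*,z_*-x^s\rangle. \tag{3.15}$$
The last term is at most $\frac\tau2D_s+2\mu^2\|Fz_*\|^2/\tau$. Hence $D_s$ and $V_s$ are bounded, and $\Delta_l(A_lx^s)\to0$.

Each function $\Delta_l\circ A_l$ is weakly lower semicontinuous, so all weak cluster points of $\{x^s\}$ lie in $\Gamma$. By (3.14), the upper limit of the last term of (3.15) is nonpositive. Thus $(1+\tau)\limsup D_s\le\limsup D_s$, that is, $D_s\to0$. Then (3.15) gives $V_s\to0$. □

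**Remarks**

1. For a product, Lemma 2.1 also holds with $\Delta(y)=\max_id(y,Q_i)$. So do Theorems 3.1, 3.2 and 3.4.

2. The constants in Theorem 3.2 do not depend on $m$. With $\beta=0$ and equal weights, it gives $\Delta_l(A_l\bar x)\le4\sqrt m\,L_l\,d(x^0,\Gamma)/K_l$ for each family.

3. Suppose that $d(x,\Gamma)^2\le\sum_l\alpha_l\kappa_l^2L_l^{-2}\Delta_l(A_lx)^2$ for all $x$, with $\kappa_l\ge1$. Then each valid run with $\beta=0$ and $K_l=8\kappa_l$ halves the distance to $\Gamma$. The cost for family $l$ depends only on $n_l$ and $\kappa_l$.

4. Only oracle calls are counted. A direct implementation of (3.3) stores $O(N)$ vectors and performs $O(N^2)$ vector operations. The absolute constants are large, and we make no claim about practical speed.

## 4. Example

We evaluate the worst-case counts for $p=3$, $r=4$ and $K_1=K_2=K$. The entries are exact orders of magnitude given by Theorems 3.2 and 3.3. They are not results of an experiment.

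| Case | Calls of $P_1$ | Calls of $P_2$ | Multiplications by $A,A^*$ |
|---|---|---|---|
| (c1) | $K^{6/5}$ | $K^{4/3}$ | $K$ |
| (c2) | $K$ | $K$ | $K$ |
| (c3) | $K^{6/5}$ | $K$ | $K$ |
| (c4) | $K$ | $K^{4/3}$ | $K$ |

In cases (c1) and (c4), any method that uses $A^*(I-P_2)A$ as a unit needs at least of order $K^{10/7}$ in both of the last two columns. This includes (1.2), and (1.3) with the self-adaptive step size of [1].

For the sizes $p=100$ and $r=200$ used in [1], with $P_2$ a product, such a method needs at least of order $K^{402/203}$ multiplications in the worst case. Theorem 3.2 needs $O(K)$.

One call of a product and one call of an average involve the same number of projections. Hence (c2) has the smallest worst-case order when $p,r\ge3$. Products may still do better on particular problems.

## 5. Conclusions

For the consistent MSSFP with product or average oracles, one method attains the smallest worst-case orders of all three operation counts together, apart from a factor $\log^2(2K)$ for a product of exactly two projections. Replacing an average by a product of $n\ge3$ projections multiplies the count for that family by about $nK^{(n-2)/(n+2)}$, and leaves the orders of the other counts unchanged. With restarts, the method converges strongly and needs no operator norm. We do not know whether the logarithmic factor is necessary.
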